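# Linear Transformers with CoT Need Nearly Linear Positional Dimension to Keep Pace with Heavy-Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Cao (2026) proved that a linear-attention transformer with $T$ chain-of-thought (CoT) steps can be trained to follow the Heavy-Ball method with a lag of one step. Their model uses one-hot positional encodings of dimension $T$, and they ask about other encodings. We determine how far this dimension can be reduced, within the class of weights that their training preserves. With polynomially bounded weights, the smallest lag achievable by any $m$-dimensional encoding is $T/m$ up to logarithmic factors. A bounded lag therefore requires $m=\Omega(T/\log^2T)$, whereas $m=O(\log T)$ already suffices to approach the Heavy-Ball exponent. Such small encodings are necessarily fragile. To correct errors in its own reasoning faster than gradient descent, a model with weights of size $B$ needs $m\log B=\Omega(T)$, and this order is attained. Finally, rotary-type attention scores cannot improve the asymptotic rate of gradient descent at any dimension or weight size.

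## 1 Introduction

In-context linear regression is a standard test case for identifying the algorithms that transformers run. Huang, Wang and Lee (2025) showed that one linear-attention layer with CoT learns to take one gradient step per generated token. Cai and Cao (2026) added a training stage supervised by the true regression weights. They proved that the $(t+1)$-th token of the trained model approximates the $t$-th iterate of the optimally tuned Heavy-Ball method.

Their model also differs from the earlier one in its embedding. Each reasoning step has its own positional coordinate, so the width grows linearly with the length of the chain. In their experiments the acceleration disappears when these coordinates are removed, and they leave other encodings as an open direction. Momentum involves only the last two iterates, so one might expect a very small encoding to suffice. This leads to our question: *how large must a positional encoding be for a linear transformer with CoT to accelerate?*

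The difficulty is that linear attention accumulates past tokens and has no mechanism for discarding them. A lower bound cannot simply examine the attention pattern of the momentum update, however, because very different patterns can produce equally accurate iterates.

Our contributions are as follows.

- **The optimal lag.** Every model with positional dimension $m$ and weights bounded by $B$ falls at least $cT/((m+1)\log^2B)-1$ steps behind Heavy-Ball. We construct encodings with lag $O((T/m)\log(2T/m))$ and weights polynomial in $T/m$. Among polynomially bounded models, the one-hot dimension is thus nearly optimal for the guarantee of Cai and Cao.
- **The cost of stable acceleration.** If perturbations of the tokens must also decay at an accelerated rate, the necessary and sufficient budget is $m\log B=\Theta(T)$. Scores of rotary type, which include the case of no encoding, give no asymptotic acceleration at all.
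- **Techniques.** The lower bound compares the determinants of a tridiagonal and a nilpotent matrix that the trajectory intertwines up to low rank. The construction perturbs a nilpotent matrix derived from the paperfolding sequence.

## 2 Preliminaries

This section describes the model and two measures of its performance.

### 2.1 In-Context Weight Prediction with General Encodings

**Task.** The vectors $w^\star,x_1,\dots,x_n$ are independent $N(0,I_d)$, and $y_i=x_i^\top w^\star$. We write
$$S=\frac1n\sum_{i=1}^n x_ix_i^\top,\qquad r=\frac dn,\qquad \sigma=\sqrt r .$$

**Architecture.** Tokens have five blocks, of sizes $(d,1,d,1,m)$. The matrix $Z_t$ has as columns the data tokens $(x_i/\sqrt n,\,y_i/\sqrt n,\,0,0,0)$, followed by the reasoning tokens $(0,0,w_\ell,1,e_\ell)$ for $0\le\ell\le t$. We set $w_0=0$ and, for $0\le t<T$, let $w_{t+1}$ be the third block of the last column of
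$$Z_t+VZ_tZ_t^\top WZ_t .$$

**Positional encodings.** The vectors $e_0,\dots,e_{T-1}\in\mathbb R^m$ are arbitrary, subject to $\|e_t\|\le1$. They may be designed or learned, but do not depend on the context. Cai and Cao take $m=T$ and the standard basis. For $B\ge2$, we call the transformer an *$(m,B)$-model* if $\|V\|,\|W\|\le B$. Matrix norms are spectral unless stated otherwise.

### 2.2 Lag and Stability

Let $\nu$ be the expected spectral distribution of $S$. Let $\mu$ be the Marchenko–Pastur law of ratio $r$, supported on $\mathcal I=[(1-\sigma)^2,(1+\sigma)^2]$. Their $L^2$ norms are denoted $\|\cdot\|_\nu$ and $\|\cdot\|_\mu$.

**Lag.** Put $\mathcal E_t=d^{-1}\mathbb E\|w_t-w^\star\|^2$. The optimally tuned time-varying Heavy-Ball method has error
$$\mathcal E_t^{\rm HB}=\min\{\|R\|_\nu^2:\ \deg R\le t,\ R(0)=1\}$$
(Pedregosa and Scieur, 2020; Cai and Cao, 2026, Appendix E). In our regime this is $\Theta(r^t)$ by Lemma E.1. We therefore measure the number of steps lost by
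$$\mathrm{Lag}=\max_{T/2+1\le t\le T}\ \frac{\log(\mathcal E_t/\mathcal E_t^{\rm HB})}{\log(1/r)} .$$
The main theorem of Cai and Cao implies $\mathcal E_t\le4\mathcal E^{\rm HB}_{t-1}$ on this range, and hence $\mathrm{Lag}=O(1)$.

**Stability.** Suppose a vector $\xi$ is added to $w_\ell$ just after it is generated. For the models considered below, this changes $w_t$ by $G_{t\ell}(S)\xi$, where $G_{t\ell}$ is a polynomial of degree at most $t-\ell$. A model is *$(A,\rho)$-stable* if
$$\mathcal E_t^{1/2}\le A\rho^t,\qquad \|G_{t\ell}\|_\nu\le A\rho^{t-\ell}\qquad(1\le \ell\le t\le T).$$
The Heavy-Ball rate is $\sigma$. The best rate of gradient descent with a constant step size is
$$\rho_{\rm GD}=\min_{\eta}\max_{\lambda\in\mathcal I}|1-\eta\lambda|=\frac{2\sigma}{1+r}.$$

## 3 Main Result

We work under two assumptions.

**Assumption 3.1.** The block $W_{33}$ is zero, and $V$ and $W$ commute with $\mathrm{diag}(O,1,O,1,I_m)$ for every orthogonal $O\in\mathbb R^{d\times d}$.

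Cai and Cao freeze $W_{33}=0$ and initialize in this class. Their two population losses are invariant under conjugation by these matrices, whatever the encoding. By uniqueness of gradient flow, their training never leaves the class.

**Assumption 3.2.** For a fixed $r_0>0$ we have $r_0\le r\le1-r_0$. Moreover, $T\ge4$ and $d\ge C_0T^8$ for a sufficiently large $C_0=C_0(r_0)$.

For large $d$ this contains their regime $T=\Theta((\log d)^{1/4})$, $n=\Theta(d)$, $r\le0.1$. Throughout, $c$ and $C$ are positive constants that depend only on $r_0$ and may change from line to line.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, the following hold.*

*(i) Every $(m,B)$-model satisfies*
$$1+\mathrm{Lag}\ \ge\ \frac{c\,T}{(m+1)\log^2B}.$$

*(ii) For every $16\le m\le T$ there is an $(m,B)$-model with*
$$B\le\Big(\frac{2T}m\Big)^{C},\qquad \mathrm{Lag}\le C\,\frac Tm\log\frac{2T}m .$$

At the weight size in (ii), the two bounds on $1+\mathrm{Lag}$ differ by a factor $O(\log^3(2T/m))$.

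Part (i) shows that the conclusion of Cai and Cao requires $B\ge\exp(c\sqrt{T/(m+1)})$. This also bounds the training time. Gradient flow on a nonnegative loss with initial value $\mathcal L_0$ moves the weights by at most $\sqrt{\tau\mathcal L_0}$ in time $\tau$. Suppose that $m\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, and that the initial weights and the initial loss of each stage are polynomial in $T$. Then reaching a bounded lag takes time $\exp(\Omega(T^{\epsilon/2}))$.

Part (ii) shows that $m=O(\epsilon^{-1}\log T)$ and polynomial weights give $\mathcal E_t\le Cr^{(1-\epsilon)t}$ over the second half of the chain. The next theorem shows that a stable model with polynomial weights needs an exponentially larger encoding.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold and $\sigma+\delta\le\rho\le\rho_{\rm GD}-\delta$, where $\delta>0$. With constants that may also depend on $\delta$, the following hold.*

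*(i) Every $(A,\rho)$-stable $(m,B)$-model satisfies $(m+1)\log(AB)\ge cT$.*

*(ii) For every $8\le m\le T$ there is a $(C,\rho)$-stable $(m,B)$-model with $m\log B\le CT$.*

Our last result concerns scores that depend only on relative position. Under Assumption 3.1, the blocks $V_{31},V_{33},W_{13}$ are multiples $v_{31},v_{33},w_{13}$ of the identity, and all blocks linking $\{1,3\}$ with $\{2,4,5\}$ vanish. Block multiplication gives $w_t=p_t(S)w^\star$, where $p_0=0$ and
$$p_{t+1}=(1-\eta\lambda)p_t+b_t\lambda+\sum_{\ell\le t}K_{t\ell}\,p_\ell. \tag{1}$$
The coefficients are $\eta=-v_{31}w_{13}$, $b_t=v_{31}(W_{24}+W_{25}e_t)$ and
$$K_{t\ell}=v_{33}\begin{pmatrix}1\\e_\ell\end{pmatrix}^{\!\top}\begin{pmatrix}W_{44}&W_{45}\\W_{54}&W_{55}\end{pmatrix}\begin{pmatrix}1\\e_t\end{pmatrix}. \tag{2}$$
With $R_t=1-p_t$ we have $\mathcal E_t=\|R_t\|_\nu^2$, which tends to $\|R_t\|_\mu^2$ as $d\to\infty$ with $r$ and the coefficients fixed.

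**Theorem 3.5.** *Let $0<r<1$, and run (1) for all $t\ge0$ with arbitrary $\eta$ and $(b_t)$. Suppose $K_{t\ell}=u^\top\Omega^{t-\ell}v$, where all eigenvalues of the matrix $\Omega$ have modulus one. Then*
$$\limsup_{t\to\infty}\|R_t\|_\mu^{1/t}\ge\rho_{\rm GD}.$$
*If $K\ne0$, the left side is at least $\sqrt{\rho_{\rm GD}}$.*

Orthogonal $\Omega$ gives rotary scores, and $\Omega=1$ gives the model without positional encoding. In both cases, any attention to earlier reasoning tokens makes the asymptotic rate strictly worse than that of tuned gradient descent. This is consistent with the experiment of Cai and Cao without positional encodings.

## 4 Proof sketch

We outline the proof of Theorem 3.3. Full proofs of all three theorems are in the appendices. The encoding enters only through the following lemma.

**Lemma 4.1.** *In an $(m,B)$-model, the full matrix $(K_{t\ell})_{0\le t,\ell<T}$ has rank at most $m+1$, and $|\eta|,|b_t|,|K_{t\ell}|\le B^3$. Conversely, let $q_t,k_t\in\mathbb R^h$ have norm at most $M$, where $M\ge1$. Then some $(2h,2M^2)$-model has $\eta=b_t=1$ and $K_{t\ell}=q_t^\top k_\ell$.*

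The entries with $\ell>t$ never occur in (1), but they are bounded too. The lower bounds exploit them.

**Lower bound.** Define $\psi_{-1}=\psi_0=1$ and
$$\psi_{j+1}=(1+r-\lambda)\psi_j-r\psi_{j-1}. \tag{3}$$
These are the residual polynomials of Heavy-Ball with step size $1$ and momentum $r$. For $j\ge0$ they are also the orthogonal polynomials of $\mu$, with $\psi_j(0)=1$ and $\|\psi_j\|_\mu^2=r^j$ (see Cai and Cao, 2026, Appendix F). Expand $R_t=\sum_{j=0}^t\gamma_{tj}\psi_j$, and set
$$a=1+\mathrm{Lag},\qquad k=m+3,\qquad s=\sigma^{-1/4}.$$
Let $\mathcal T=\{t:T/2+1\le t<T\}$ and $N=|\mathcal T|$. Write $J_+$ for the matrix with ones on the superdiagonal, and $J_-=J_+^\top$. We use the following matrices indexed by $\mathcal T$:
$$F_{tj}=s^{t-j}\gamma_{tj},\qquad D=s^{-1}J_++rsJ_-,\qquad M=(1-\eta(1+r))I+\eta D .$$
Here $M$ represents multiplication by $1-\eta\lambda$. We may assume $a\le c_0T$ for a small constant $c_0$, since otherwise Theorem 3.3(i) is immediate. As $a\ge1$, this also makes $T$ large.

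**Lemma 4.2.** *We have $|\eta|\ge B^{-10}$ and $\|F\|\le e^{Ca}$. There is a strictly upper triangular matrix $U$ with $\|U\|\le B^C$ and $\operatorname{rank}(FM-UF)\le k$.*

If $F$ were invertible and the rank were zero, $M$ would be similar to the nilpotent matrix $U$, which is false. The next lemma makes this obstruction quantitative.

**Lemma 4.3.** *Let $F,X,Y$ be real square matrices with $\operatorname{rank}(FX-YF)\le k$, $\|X^{-1}\|\le2$, $\|Y\|\le\Lambda$ and $\|F\|\le\Theta\tau$, where $\Lambda,\Theta\ge1$ and $\tau>0$. If at most $h$ singular values of $F$ are below $\tau$, then*
$$|\det Y|\le(2\Lambda)^{h+k}\,\Theta^k\,|\det X| .$$

The large factor $\Theta$ is paid only $k$ times. It remains to bound $h$. Accurate iterates can be nearly linearly dependent, so this needs the low-rank relation a second time.

**Lemma 4.4.** *There are constants $C_1,C_2$ such that, for every integer $Q$ with $C_1a\le Q\le N/4$, at most $C(aN/Q+kQ)$ singular values of $F$ are below $B^{-C_2Q}$.*

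We apply Lemma 4.3 to $X=I-M/\xi$ and $Y=I-U/\xi$, with $\xi$ chosen so that $|\det X|\le e^{-cN}$. Since $\det Y=1$, this yields $N\le C(aN/Q+kQ)\log B$. Taking $Q$ of order $a\log B$ gives part (i).

**Upper bound.** The construction rests on the fact that two positional classes can generate any monic polynomial with moderate coefficients.

**Lemma 4.5.** *Let $N\ge2$ be a power of two. Let $\Phi(z)=z^N+\sum_{j=1}^N\phi_jz^{N-j}$ be real, with $|\phi_j|\le(12N)^j$. There are real numbers $u_i(0),u_i(1)$ of modulus at most $N^C$ such that*
$$\Phi_0=1,\qquad\Phi_{i+1}=z\Phi_i-\sum_{\ell=0}^iu_i(\ell\bmod2)\,\Phi_\ell\qquad(0\le i<N) \tag{4}$$
*ends with $\Phi_N=\Phi$.*

The intermediate polynomials are made to grow quickly, so that old terms are negligible although they are never discarded. The growth cancels at step $N$ because the recurrence is close to a large multiple of a nilpotent matrix. We cut the chain into blocks of length about $T/m$ and use (4) to land exactly on a Heavy-Ball iterate at the end of each block. Each block uses eight positional coordinates.

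## 5 Conclusion

For linear attention with polynomial weights, an $m$-dimensional positional encoding costs about $T/m$ steps relative to Heavy-Ball. Stable acceleration needs a budget $m\log B$ linear in $T$, and rotary scores do not accelerate. The one-hot encoding of Cai and Cao can therefore be shrunk substantially only at the price of a growing lag or superpolynomial weights.

Our lower bounds cover the weights of Assumption 3.1, however they are obtained. They do not cover softmax attention, a nonzero block $W_{33}$, or weights that break the rotational symmetry. Our upper bounds are constructions, and we do not show that training finds them. The logarithmic gap in Theorem 3.3 also remains open.

## A Related Works

**Transformers as optimizers.** The closest work is Cai and Cao (2026), from which we take the model, the invariant class of weights and the polynomial description (1). They treat one-hot encodings and give experimental evidence for the case $m=0$. Huang, Wang and Lee (2025) and Takanami and Pehlevan (2026a,b) study CoT models whose learned update depends on the current iterate alone. The average-case optimality of momentum is due to Pedregosa and Scieur (2020). We know of no earlier lower bound on the positional dimension needed for acceleration.

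**Memory and forgetting in linear attention.** Linear attention is a recurrence with an additive state (Katharopoulos et al., 2020). Lower bounds on the size of recurrent states are known for copying and recall (Jelassi et al., 2024; Arora et al., 2024; François, Orvieto and Bach, 2025). Those tasks require a long memory, whereas Heavy-Ball stores two vectors. Exponential rescaling of keys and queries, applied in chunks, is familiar from retentive and gated linear attention (Sun et al., 2023; Yang et al., 2024). Theorem 3.4(ii) uses that idea.

**Structured matrices.** Lemma 4.2 is a displacement-rank relation; see Beckermann and Townsend (2017) for its usual role in bounding singular values from above. Bounding rates through products of characteristic roots, as in Theorem 3.5, is in the spirit of Arjevani, Shalev-Shwartz and Shamir (2016). Lemma 4.5 is a quantitative use of the nilpotent-Jacobian method of Drew et al. (2000). The moment sequence in Appendix C.1 and its $\{0,\pm1\}$ structure come from the theory of folded continued fractions (Allouche et al., 1996; Bacher, 2004), and we include short proofs of the facts we use. Nilpotent tridiagonal matrices with entries in $\{0,\pm1\}$ are also studied by Blattner (2026).

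## B Proof of the lower bound on the lag

In terms of residuals, with $z=1-\eta\lambda$, recurrence (1) reads
$$R_{t+1}=zR_t+\sum_{\ell\le t}K_{t\ell}R_\ell+(\eta-b_t)\lambda-\sum_{\ell\le t}K_{t\ell}. \tag{5}$$

### B.1 Proof of Lemma 4.1

The first claim follows from (2), the formulas for $\eta$ and $b_t$, and $2B^2\le B^3$. For the converse, take $e_t=(k_t,q_t)/(\sqrt2M)$ and
$$v_{31}=v_{33}=W_{24}=1,\qquad w_{13}=-1,\qquad W_{55}=2M^2\begin{pmatrix}0&I_h\\0&0\end{pmatrix},$$
with all other blocks zero. ∎

Padding with zeros turns this model into one of any larger positional dimension.

### B.2 Proof of Lemma 4.2

By Lemma E.1, $\|R_t\|_\mu\le e^{Ca}\sigma^t$ for $T/2+1\le t\le T$. For these $t$, orthogonality and $R_t(0)=1$ give
$$|\gamma_{t,t-i}|\le e^{Ca}\sigma^i,\qquad\sum_j\gamma_{tj}=1. \tag{6}$$
Thus $|F_{t,t-i}|\le e^{Ca}s^{-3i}$. Summing over diagonals gives $\|F\|\le e^{Ca}$.

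**The step size.** Put $x=B^{10}$ and define the norm $\|\sum_j\alpha_j\psi_j\|_*=\sum_j|\alpha_j|x^j$. By (3), multiplication by $\lambda$ has norm at most $4x$, and $\|\lambda\|_*\le2x$. Suppose $|\eta|<1/x$. Then (1) shows that $u_t=2x+\sum_{\ell\le t}\|p_\ell\|_*$ satisfies
$$u_{t+1}\le(6+B^3)u_t\le B^4u_t .$$
Hence $\|R_T\|_*\le u_T\le2B^{4T+10}$. On the other hand, (6) and $a\le c_0T$ give $\sum_{j\ge T/2}|\gamma_{Tj}|\ge1/2$, so $\|R_T\|_*\ge B^{5T}/2$. These bounds are incompatible for $T\ge13$.

**The low-rank relation.** Let $t\in\mathcal T$. Modulo polynomials of degree less than $\min\mathcal T$, equation (5) says
$$zR_t\equiv R_{t+1}+\sum_{\ell\in\mathcal T,\ \ell>t}K_{t\ell}R_\ell-\sum_{\ell\in\mathcal T}K_{t\ell}R_\ell .$$
Let $\widetilde K_{t\ell}=s^{t-\ell}K_{t\ell}$, and let $U$ be $s^{-1}J_+$ plus the strictly upper triangular part of $\widetilde K$. Since $s>1$, summing over diagonals gives $\|U\|\le B^C$.

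Now compare the coefficients of $\psi_j$ for $j\in\mathcal T$, using (3). We obtain $FM=UF-\widetilde KF$, except in the last row (where $R_T$ is omitted) and the first column (where the coefficient of $\psi_{\min\mathcal T-1}$ is omitted). Since $\operatorname{rank}\widetilde K\le m+1$, the claim follows. ∎

### B.3 Proof of Lemma 4.3

We may take $h$ to be the exact number of singular values below $\tau$. Obtain $\widehat F$ from a singular value decomposition of $F$ by raising these values to $\tau$. Put $\widehat Y=\widehat FX\widehat F^{-1}$. Let $\mathcal G$ be the span of the other right singular vectors, and set
$$\mathcal H=F\big(\mathcal G\cap\ker(FX-YF)\big).$$
This subspace has codimension at most $h+k$. Each $u\in\mathcal H$ has the form $u=Fv=\widehat Fv$ with
$$Yu=FXv=F\widehat F^{-1}\widehat Yu,$$
and $\|F\widehat F^{-1}\|\le1$.

Write $\operatorname{vol}(Y|\mathcal H)$ for the factor by which $Y$ multiplies volumes in $\mathcal H$. Then
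$$|\det Y|\le\Lambda^{h+k}\operatorname{vol}(Y|\mathcal H)\le\Lambda^{h+k}\operatorname{vol}(\widehat Y|\mathcal H)=\Lambda^{h+k}\,|\det X|\,\operatorname{vol}(\widehat Y^{-\top}|\mathcal H^\perp).$$
The equality is Jacobi's complementary minor identity for $\widehat Y^\top\widehat Y$.

The space $\mathcal H^\perp$ contains the $h$ left singular vectors whose singular values were raised. The matrix $\widehat Y^{-\top}=\widehat F^{-\top}X^{-\top}\widehat F^\top$ maps each of them to a vector of norm at most $2$. At most $k$ further vectors complete an orthonormal basis of $\mathcal H^\perp$, and their images have norm at most $2\Theta$. Hadamard's inequality bounds the last volume by $2^h(2\Theta)^k$. ∎

### B.4 Proof of Lemma 4.4

**(i) Small singular vectors remain small after a shift.** Put $U'=\eta^{-1}\big(U-(1-\eta(1+r))I\big)$. By Lemma 4.2, $\|U'\|\le B^C$ and $E=FD-U'F$ has rank at most $k$. Let $\mathcal T'$ be $\mathcal T$ without its first and last $Q$ elements.

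Suppose $F$ has $h$ singular values below $\tau=B^{-C_2Q}$. In the span of the corresponding right singular vectors, let $\mathcal V$ consist of the vectors $v$ that are supported on $\mathcal T'$ and satisfy $ED^iv=0$ for $0\le i<Q$. Then
$$\dim\mathcal V\ge h-(k+2)Q. \tag{7}$$
For $v\in\mathcal V$, telescoping gives $FD^qv=U'^qFv$ for all $q\le Q$.

Define the scaled Chebyshev polynomials $P_0=2$, $P_1=x$ and $P_{q+1}=xP_q-rP_{q-1}$. They satisfy
$$P_q(u+r/u)=u^q+(r/u)^q. \tag{8}$$
A vector $v\in\mathcal V$ can be shifted $Q$ times in either direction without leaving $\mathcal T$. We may therefore apply (8) to $v$ with $u=s^{-1}J_+$ and $u^{-1}=sJ_-$. Since $r=s^{-8}$, this gives
$$F\big(J_+^q+s^{-6q}J_-^q\big)v=s^qFP_q(D)v=s^qP_q(U')Fv\qquad(q\le Q).$$
The right side has norm at most $B^{CQ}\tau\|v\|$. Taking $C_2$ large, we conclude that
$$\|FJ_+^qv\|\le e^{Ca}s^{-Q}\|v\|\qquad(v\in\mathcal V,\ Q/2\le q\le Q). \tag{9}$$

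**(ii) Combining the shifts into a triangular matrix.** For $t\in\mathcal T$, let $f_t(x)=\sum_{i=0}^ts^i\gamma_{t,t-i}x^i$. By (6), $f_t(1/s)=1$ and $|f_t|\le e^{Ca}$ on $|x|\le s^2$. Lemma E.2 provides monic polynomials $\varphi_t$ of a common degree $\kappa\le Ca$ with the following property: $g_t=\varphi_t/f_t$ is analytic on $|x|\le\sqrt s$, and $|g_t|,|\varphi_t|\le e^{Ca}$ there. Choose $C_1$ so that $\kappa\le Q$.

For a family $\alpha=(\alpha_t)_{t\in\mathcal T}$ of power series with coefficients $\alpha_{t,i}$, define
$$(\mathrm{Op}(\alpha)v)_t=\sum_{i\ge0}\alpha_{t,i}\,v_{t+Q-i},$$
where $v\in\mathbb R^{\mathcal T'}$ is extended by zero. By Cauchy's estimate,
$$\|\mathrm{Op}(\alpha)\|\le\sum_i\max_t|\alpha_{t,i}|\le C\max_t\max_{|x|=s^{1/4}}|\alpha_t(x)|. \tag{10}$$

Let $\hat g_t$ be the Taylor polynomial of $g_t$ of degree $\lfloor Q/2\rfloor$. Since $|g_{t,i}|\le e^{Ca}s^{-i/2}$, inequality (10) gives $\|\mathrm{Op}(\varphi-f\hat g)\|\le e^{Ca}s^{-Q/8}$. Moreover,
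$$\mathrm{Op}(f\hat g)v=\sum_{i\le Q/2}\mathrm{diag}(g_{t,i})_{t\in\mathcal T}\;FJ_+^{Q-i}v .$$
Together with (9), these give
$$\|\mathrm{Op}(\varphi)v\|\le e^{Ca}s^{-Q/8}\|v\|\qquad(v\in\mathcal V).$$

Keep only the rows $t=j-Q+\kappa$ of $\mathrm{Op}(\varphi)$, for $j\in\mathcal T'$. Because each $\varphi_t$ is monic of degree $\kappa$, these rows form an upper triangular matrix with unit diagonal. By (10), all its singular values are at most $e^{Ca}$. At least $\dim\mathcal V$ of them are at most $e^{Ca}s^{-Q/8}$. Their product is one, so
$$1\le e^{CaN}s^{-Q\dim\mathcal V/8}.$$
Hence $\dim\mathcal V\le CaN/Q$, and (7) completes the proof. ∎

### B.5 Proof of Theorem 3.3(i)

Put $\omega=|1-\eta(1+r)|+|\eta|$. Then $\omega\ge1/2$ and $\|M\|\le2\omega$. The matrix $M$ is diagonally similar to a symmetric matrix, so its eigenvalues are real. Also,
$$\operatorname{tr}M^2=N(1-\eta(1+r))^2+2(N-1)r\eta^2\ge rN\omega^2/2 .$$
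Therefore
$$\det\Big(I-\frac M{4\omega}\Big)\det\Big(I+\frac M{4\omega}\Big)\le\exp\Big(-\frac{\operatorname{tr}M^2}{16\omega^2}\Big)\le e^{-rN/32}.$$
Both factors are positive. For one choice of $\xi=\pm4\omega$, the matrix $X=I-M/\xi$ thus has $|\det X|\le e^{-rN/64}$ and $\|X^{-1}\|\le2$. The matrix $Y=I-U/\xi$ has determinant one and norm at most $B^C$, and $\operatorname{rank}(FX-YF)\le k$.

For $C_1a\le Q\le N/4$, apply Lemmas 4.3 and 4.4 with $\tau=B^{-C_2Q}$ and $\Theta=B^{CQ}$. They give
$$N\le C\Big(\frac{aN}Q+kQ\Big)\log B .$$
Take $Q=\lceil C_3a\log B\rceil$, with $C_3$ so large that $Q\ge C_1a$ and the first term contributes at most $N/2$. If $Q\le N/4$, we obtain $N\le Cka\log^2B$. If $Q>N/4$, the same bound holds directly. Since $N\ge T/3$, this proves part (i). ∎

## C Proof of the upper bound on the lag

In Appendices C.1 and C.2, matrices are indexed by $\{0,\dots,N-1\}$ and constants are absolute. A polynomial of degree less than $N$ is identified with its coefficient vector.

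### C.1 A well-conditioned nilpotent tridiagonal matrix

Define a linear functional $\mathcal M$ on polynomials of degree less than $2N$ by
$$\mathcal M(y^j)=\begin{cases}1,&j+1\in\{1,2,4,\dots,N\},\\0,&\text{otherwise.}\end{cases}$$
Let $\Xi=(\mathcal M(y^{i+j}))_{0\le i,j<N}$ be its Hankel matrix.

**Lemma C.1.** *Every minor of $\Xi$ lies in $\{0,\pm1\}$, and every leading principal minor is nonzero.*

*Proof.* Join row $i$ to column $j$ when $i+j+1$ is a power of two. The interval $[i+1,2i+1]$ contains exactly one power of two. So a vertex with label $i$ has at most one neighbour with label at most $i$. A vertex of largest label on a cycle would have two such neighbours, so the graph is a forest. Each square submatrix therefore supports at most one perfect matching, which proves the first claim.

For the leading block of size $t$, let $2^j$ be the power of two in $[t,2t-1]$. The map $i\mapsto2^j-1-i$ matches the nonempty set $\{2^j-t,\dots,t-1\}$ with itself. What remains is a smaller leading block, so a perfect matching exists by induction. ∎

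It follows that $\mathcal M$ has unique monic orthogonal polynomials $\pi_0,\dots,\pi_N$. For $t<N$, Cramer's rule shows that the coefficients of $\pi_t$ lie in $\{0,\pm1\}$ and that $h_t=\mathcal M(\pi_t^2)=\pm1$. Furthermore $\pi_N=y^N$, because $\mathcal M(y^{N+j})=0$ for $0\le j<N$.

For $t<N$, the three-term recurrence is
$$y\pi_t=\pi_{t+1}+\alpha_t\pi_t+\frac{h_t}{h_{t-1}}\pi_{t-1},\qquad\alpha_t=[y^{t-1}]\pi_t-[y^t]\pi_{t+1}, \tag{11}$$
with the last term absent for $t=0$. Write its matrix as $H_0=J_++\Delta_0$. Then $\Delta_0$ is lower bidiagonal and $\|\Delta_0\|\le3$.

Let $\Gamma$ have rows $\pi_0,\dots,\pi_{N-1}$. Since $\pi_N=y^N$ and $\Gamma\Xi\Gamma^\top=\mathrm{diag}(h_t)$, we have
$$H_0=\Gamma J_+\Gamma^{-1},\qquad\|\Gamma\|\le N,\qquad\|\Gamma^{-1}\|\le N^2. \tag{12}$$

### C.2 Proof of Lemma 4.5

Define the polynomial map $\Psi(E)=\det(yI-H_0-E)-y^N$. It satisfies $\Psi(0)=0$.

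**(i) Bounds on $\Psi$.** For $|y|=1$ we have $\|(yI-J_+)^{-1}\|\le N$. By (12), every complex $E$ with $\|E\|\le N^{-5}$ satisfies
$$|\det(yI-H_0-E)|\le(1+N^4\|E\|)^N\le e .$$
Parseval's identity gives $\|\Psi(E)\|\le e$ on this ball. Let $\Psi'$ be the derivative at $0$. Cauchy's estimates along complex lines give
$$\|\Psi'(E)\|\le eN^5\|E\|,\qquad\|\Psi(E)-\Psi'(E)\|\le2eN^{10}\|E\|^2\qquad(\|E\|\le N^{-5}/2). \tag{13}$$

**(ii) A bidiagonal right inverse of $\Psi'$.** Given a real polynomial $g$ of degree less than $N$, define a functional $\mathcal N$ by
$$\mathcal N(y^j)=0,\qquad\mathcal N(y^{N+j})=-\mathcal M(y^jg)\qquad(0\le j<N).$$
For small $\theta$, the functional $\mathcal M+\theta\mathcal N$ has monic orthogonal polynomials that depend smoothly on $\theta$. Differentiating the orthogonality relations at $\theta=0$ gives
$$\dot\pi_t=-\sum_{j<t}h_j\,\mathcal N(\pi_t\pi_j)\,\pi_j\quad(t\le N),\qquad\dot h_t=\mathcal N(\pi_t^2)\quad(t<N).$$
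In particular, $\dot\pi_N=\sum_{j<N}h_j\mathcal M(g\pi_j)\pi_j=g$.

Let $\mathcal Rg$ be the derivative of the recurrence matrix in (11). It is lower bidiagonal and linear in $g$. For every small $\theta$, the characteristic polynomial of the recurrence matrix is $\pi_N$. Hence $\Psi'(\mathcal Rg)=g$. Finally, $|\mathcal N(\pi_t\pi_j)|\le N^3\|g\|$, so (11) gives $\|\mathcal Rg\|\le CN^4\|g\|$.

**(iii) Exact solution.** For $\beta>1$, put
$$H(g)=J_++(\Delta_0+\mathcal Rg)\big(I-\beta^{-2}J_-^2\big)^{-1}.$$
By (13) and step (ii), there is $\Lambda=N^C$ such that
$$\|\Psi(H(g)-H_0)-g\|\le\Lambda\big(\beta^{-2}+\|g\|^2\big)\qquad\text{whenever }\ \|g\|,\ \beta^{-2}\le1/\Lambda .$$

Take $\beta=216N\Lambda$ and $g_*=\beta^{-N}\Phi(\beta y)-y^N$. Then $\|g_*\|\le24N/\beta=1/(9\Lambda)$. The continuous map
$$g\mapsto g-\Psi(H(g)-H_0)+g_*$$
sends the real ball of radius $1/(3\Lambda)$ into itself. By Brouwer's theorem it has a fixed point $g$, for which $\det(yI-H(g))=\beta^{-N}\Phi(\beta y)$.

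Define $\widehat H_{i\ell}=\beta^{i-\ell+1}H(g)_{i\ell}$. This matrix is similar to $\beta H(g)$, so its characteristic polynomial is $\Phi$. It is lower Hessenberg with unit superdiagonal. With $\Delta=\Delta_0+\mathcal Rg$, its entries for $\ell\le i$ are
$$\widehat H_{i\ell}=\begin{cases}\beta\,\Delta_{ii},&i-\ell\text{ even},\\ \beta^2\Delta_{i,i-1},&i-\ell\text{ odd}.\end{cases}$$
They are bounded by $N^C$ and depend on $\ell$ only through its parity. Call them $u_i(\ell\bmod2)$, and set $u_0(1)=0$. The characteristic polynomials of the leading blocks of $\widehat H$ satisfy (4), so $\Phi_N=\Phi$. ∎

### C.3 Proof of Theorem 3.3(ii)

Let $N$ be the power of two in $[16T/m,32T/m)$, and put $L=N+1$. We take $\eta=b_t=1$, so that $z=1-\lambda$. We choose scores with $\sum_{\ell\le t}K_{t\ell}=0$. Then (5) becomes
$$R_{t+1}=zR_t+\sum_{\ell\le t}K_{t\ell}R_\ell .$$

**Targets.** Consider the block starting at $t_0\in\{0,L,2L,\dots\}$. By (3) and (8),
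$$\psi_{t_0+L}=P_L(z+r)\,\psi_{t_0}-r^L\psi_{t_0-L}\qquad(t_0\ge L). \tag{14}$$
Let $\Upsilon=\psi_L$ if $t_0=0$, and $\Upsilon=P_L(z+r)-r^L$ otherwise. As a polynomial in $z$, $\Upsilon$ is monic of degree $L$ and equals $1$ at $z=1$. Hence $\Phi=(\Upsilon-1)/(z-1)$ is monic of degree $N$.

The zeros of $\psi_L$ and $P_L(z+r)$ lie in $|z|\le3$. The coefficient of $z^{N-j}$ in $\Phi$ therefore has modulus at most $\sum_{i\le j}(3L)^i\le(12N)^j$ for $j\ge1$. Let $u_i$ and $\Phi_i$ be given by Lemma 4.5.

**Scores.** At time $t=t_0$, all scores are zero. At time $t=t_0+1+i$ with $0\le i<N$, choose the scores so that the attention term is
$$-(R_{t_0+1}-R_{t_0})-\sum_{\ell=0}^iu_i(\ell\bmod2)\,(R_{t_0+1+\ell}-R_{t_0}).$$
When $i=N-1$ and $t_0>0$, add the further term $r^L(R_{t_0}-R_{t_0-L})$. In every case the scores sum to zero. The last block is cut off at time $T$.

Ignoring the further term, induction using (4) gives
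$$R_{t_0+1+i}=\big(1+(z-1)\Phi_i\big)R_{t_0}\qquad(0\le i\le N). \tag{15}$$
For $i=N$ the right side is $\Upsilon R_{t_0}$. Restoring the further term and using (14), we get $R_{t_0}=\psi_{t_0}$ at the start of every block.

**Error.** By (4), $|\Phi_i|\le N^{CN}$ on $|z|\le3$. So (15) gives, for $t_0\le t<t_0+L$,
$$\|R_t\|_\mu^2\le N^{CN}r^{t_0}\le N^{C'N}r^t .$$
Lemma E.1 now yields $\mathrm{Lag}\le CN\log N$.

**Encoding.** Split each block into four classes: $\{t_0\}$, $\{t_0+1\}$, and the even and the odd remaining positions. For $\ell\le t$, the score $K_{t\ell}$ depends on $\ell$ only through its class. Let $k_\ell$ be the indicator vector of that class. Let $q_t$ list the scores at time $t$ by class, with zero for classes not yet reached.

Each $q_t$ has at most five nonzero entries, all bounded by $N^C$. Lemma 4.1 gives a model with $B\le N^C$ and positional dimension
$$8\lceil T/L\rceil\le m/2+8\le m .$$
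Since $N<32T/m$, this proves part (ii). ∎

## D Stable acceleration and relative scores

### D.1 Proof of Theorem 3.4

**(i)** Put $k=m+1$. Since $G_{\ell\ell}=1$ we have $A\ge1$, so we may assume $k<T$. Let $\gamma=\rho+\delta/2$, and fix $\lambda\in\mathcal I$ such that $z=1-\eta\lambda$ satisfies $|z|\ge\rho_{\rm GD}$. By Lemma E.1,
$$|G_{t\ell}(\lambda)|\le CA(t-\ell+1)^{3/2}\rho^{t-\ell}.$$
Hence the unit lower triangular matrix $G=(\gamma^{\ell-t}G_{t\ell}(\lambda))_{1\le t,\ell\le T}$ has norm at most $CA$.

Perturbations obey (1) without the term $b_t\lambda$. So for $1\le t<T$, the matrix $X=G^{-1}$ has entries
$$X_{t+1,\ell}=\gamma^{\ell-t-1}\big(\mathbf 1\{\ell=t+1\}-z\,\mathbf 1\{\ell=t\}-K_{t\ell}\,\mathbf 1\{\ell\le t\}\big).$$
Form $Y$ by adding $\gamma^{\ell-t-1}K_{t\ell}$ to this entry for all $1\le t,\ell<T$. Then $\operatorname{rank}(Y-X)\le k$. The matrix $Y$ is upper Hessenberg with subdiagonal $-z/\gamma$, and $\|Y\|\le B^C$ because $\gamma\le1-\delta/2$.

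Deleting the first row and last column of $Y$ leaves a minor of modulus $|z/\gamma|^{T-1}$. Write $\mathrm{sv}_i$ for the $i$-th largest singular value. Weyl's inequality gives $\mathrm{sv}_{i+k}(Y)\le\mathrm{sv}_i(X)$. Since $\det X=1$,
$$\Big(\frac{\rho_{\rm GD}}\gamma\Big)^{T-1}\le\prod_{i\le T-1}\mathrm{sv}_i(Y)\le\|Y\|^k\prod_{i\le T-1-k}\mathrm{sv}_i(X)\le\|Y\|^k\|G\|^{k+1}.$$
Taking logarithms proves (i).

**(ii)** Cut time into blocks of length $L=\lceil8T/m\rceil$, and split each block into two classes by parity. Fix a constant $0<\epsilon\le\rho/2$. Let $\chi_{t\ell}=\epsilon^{t-\ell}/\Sigma_t$ if $t$ and $\ell$ are in the same class, and $\chi_{t\ell}=0$ otherwise. The normalizer $\Sigma_t\in[1,(1-\epsilon^2)^{-1}]$ is chosen so that $\sum_{\ell\le t}\chi_{t\ell}=1$. Then
$$\sum_{\ell\le t}\rho^{\ell-t}\,\big|\chi_{t\ell}-\mathbf 1\{\ell=t\}\big|\le C\epsilon^2. \tag{16}$$

Take $\eta=b_t=1$, $K_{0\ell}=0$, and $K_{t\ell}=r(\chi_{t\ell}-\chi_{t-1,\ell})$ for $t\ge1$. These scores factor through vectors of dimension $2\lceil T/L\rceil$ and norm at most $2\epsilon^{-L}$. Lemma 4.1 realizes them in dimension $4\lceil T/L\rceil\le m$ with $\log B\le CL$.

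Since $\chi_{t-1,t}=0$, we have $\sum_{\ell\le t}K_{t\ell}=0$. For fixed $\lambda\in\mathcal I$, equation (5) together with $R_0=1$ is thus a unit lower triangular system on the indices $0,\dots,T$. Column $0$ of its inverse is $(R_t)$, and column $\ell\ge1$ is $(G_{t\ell})$. We measure matrices in the submultiplicative norm $\max_t\sum_\ell\rho^{\ell-t}|X_{t\ell}|$.

If $\chi$ is replaced by the identity, the system is the Heavy-Ball recurrence (3). In the notation of Appendix E, its inverse has entries $\psi_t$ and $\sigma^{t-\ell}\mathsf U_{t-\ell}(\cos\theta)$. These are bounded by $(2(t-\ell)+1)\sigma^{t-\ell}$, so the inverse has norm at most $C$.

By (16), our system differs from this one by at most $C\epsilon^2$. For a small enough constant $\epsilon$, the Neumann series gives $|R_t|\le C\rho^t$ and $|G_{t\ell}|\le C\rho^{t-\ell}$ on $\mathcal I$. Lemma E.1 transfers these bounds to $\|\cdot\|_\nu$. ∎

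### D.2 Proof of Theorem 3.5

We may assume that the limit superior is less than some $\rho<1$. Then $\eta\ne0$ and $(b_t)\ne0$, since otherwise every $p_t$ is a multiple of $\lambda$ and $\|R_t\|_\mu$ is bounded away from zero.

Write $\sum_{j\ge0}(u^\top\Omega^jv)x^j=\alpha(x)/\beta(x)$ in lowest terms, with $\beta(0)=1$ and $h=\deg\beta$. The roots of $\beta$ have modulus one, so its leading coefficient has modulus one. Since $\Omega$ is invertible, $\deg\alpha<h$. In particular, $h\ge1$ unless $K=0$.

Let $P_\lambda(x)=\sum_tp_t(\lambda)x^t$. By (17) below, $(1-x)P_\lambda(x)$ is analytic on $|x|<1/\rho$ for every $\lambda\in\mathcal I$. Put
$$D_\lambda(x)=\big(1-(1-\eta\lambda)x\big)\beta(x)-x\alpha(x),\qquad g(x)=x(1-x)\beta(x)\sum_tb_tx^t .$$
Recurrence (1) gives the identity of power series
$$D_\lambda(x)\,(1-x)P_\lambda(x)=\lambda\,g(x).$$
Thus $g$ is analytic on $|x|<1/\rho$. It is not identically zero and does not depend on $\lambda$.

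Every root of $D_\lambda$ in this disc is one of the countably many zeros of $g$. At a root we have $x\beta(x)\ne0$, because $D_\lambda(0)=1$ and $\alpha,\beta$ are coprime. So a given $x$ is a root for at most one $\lambda$. For all but countably many $\lambda\in\mathcal I$, all roots of $D_\lambda$ therefore have modulus at least $1/\rho$.

If $\eta\lambda\ne1$, there are $h+1$ roots, and the product of their moduli is $1/|1-\eta\lambda|$. By continuity, $|1-\eta\lambda|\le\rho^{h+1}$ on all of $\mathcal I$. Hence $\rho\ge\rho_{\rm GD}^{1/(h+1)}$, which proves both claims. ∎

## E Supporting lemmas

For $\lambda\in\mathcal I$, write $1+r-\lambda=2\sigma\cos\theta$. Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. Recurrence (3) gives
$$\psi_j=\sigma^j\big(\mathsf U_j(\cos\theta)-\sigma\mathsf U_{j-1}(\cos\theta)\big),$$
so $|\psi_j|\le(2j+1)\sigma^j$ on $\mathcal I$.

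**Lemma E.1.** *Every real polynomial $P$ satisfies*
$$\max_{\mathcal I}|P|\le2(\deg P+1)^{3/2}\|P\|_\mu. \tag{17}$$
*Under Assumption 3.2, $\frac12\|P\|_\mu^2\le\|P\|_\nu^2\le2\|P\|_\mu^2$ whenever $\deg P\le T$. Consequently, $\frac12(1-r)r^t\le\mathcal E_t^{\rm HB}\le2r^t$ for $t\le T$.*

*Proof.* Inequality (17) follows by expanding $P$ in the orthonormal basis $\psi_j/\sigma^j$ and applying Cauchy–Schwarz.

We use two published facts. First, when $r$ is bounded away from $0$ and $1$, the Kolmogorov distance between $\nu$ and $\mu$ is at most $Cn^{-1/2}$ (Bai, Miao and Yao, 2003). Second, the square roots of the eigenvalues of $S$ lie in $[1-\sigma-x,1+\sigma+x]$ with probability at least $1-2e^{-nx^2/2}$ (Davidson and Szarek, 2001).

Normalize $\|P\|_\mu=1$. By (17), $P^2\le CT^3$ on $\mathcal I$. As $P^2$ has at most $2T$ monotone pieces, its total variation on $\mathcal I$ is at most $CT^4$. Integration by parts gives
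$$\Big|\int_{\mathcal I}P^2\,d\nu-1\Big|\le CT^4n^{-1/2}.$$

Let $u(\lambda)=\operatorname{dist}(\lambda,\mathcal I)$. The extremal growth property of Chebyshev polynomials gives $P^2\le CT^3e^{CT\sqrt u}$. By the second fact, $\nu(\sqrt n\,u\ge y)\le2e^{-cy}$ for $y\ge1$. Since $T\sqrt u\le(\sqrt n\,u)^{1/2}$, the function $e^{CT\sqrt u}$ has bounded fourth moment under $\nu$. By Hölder's inequality and the first fact,
$$\int_{\mathcal I^c}P^2\,d\nu\le CT^3\,\nu(\mathcal I^c)^{3/4}\le CT^3n^{-3/8}.$$
Both errors are below $1/4$ when $C_0$ is large.

Finally, by Cauchy–Schwarz, the minimum of $\|R\|_\mu^2$ over $\deg R\le t$ and $R(0)=1$ is $(\sum_{j\le t}r^{-j})^{-1}$. This lies in $[(1-r)r^t,r^t]$. ∎

**Lemma E.2.** *Let $s=\sigma^{-1/4}$ and $a\ge1$. There is an integer $\kappa\le Ca$ with the following property. Suppose a real polynomial $f$ satisfies $f(1/s)=1$ and $|f|\le e^a$ on $|x|\le s^2$. Then there is a real monic polynomial $\varphi$ of degree $\kappa$ such that $\varphi/f$ is analytic on $|x|\le s$ and $|\varphi|,|\varphi/f|\le e^{Ca}$ on $|x|\le\sqrt s$.*

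*Proof.* Let $x_1,\dots,x_j$ be the zeros of $f$ in $|x|\le s$, with multiplicity. Their Blaschke factors for the disc of radius $s^2$ have modulus at most $1-c$ at the point $1/s$. The maximum principle gives $1\le e^a(1-c)^j$. Hence $j\le\kappa$ for an integer $\kappa\le Ca$ that does not depend on $f$.

Put $\varphi_0=\prod_i(x-x_i)$. On $|x|\le s^2$, the function $f/\varphi_0$ is bounded by $e^a(s^2-s)^{-j}\le e^{Ca}$. It has no zeros in $|x|\le s$, and its modulus at $1/s$ is at least $(2s)^{-j}$. Apply Harnack's inequality to the nonnegative harmonic function $Ca-\log|f/\varphi_0|$ on $|x|<s$. This gives $|\varphi_0/f|\le e^{C'a}$ on $|x|\le\sqrt s$. Take $\varphi=x^{\kappa-j}\varphi_0$. ∎
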